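# Cooperative Global Robust Stabilization without Dwell Time: Periodic Feedback for Arbitrarily Switching M-Matrices and its Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang globally stabilized uncertain nonlinear agents with unity relative degree and exponentially input-to-state stable zero dynamics, using measurements $H(t)e$ in which $H(t)$ switches slowly among finitely many M-matrices. We show that no restriction on the switching is needed. Under the same assumption on the agents, and for any compact set of M-matrices, a memoryless, locally Lipschitz, time-periodic law gives global asymptotic stability uniformly over all measurable $H(t)$. The control directions may be unknown and different. Each agent uses its scalar measurement, its label, and an unsynchronized clock of nearly nominal rate. In general, neither a time-invariant memoryless law nor a continuously differentiable periodic controller can achieve this. A nonperiodic variant gives global convergence without knowledge of the network size or the matrices, given only a growth envelope for the nonlinearities. As an application, under standard internal model and minimum phase assumptions, we solve the cooperative global robust output regulation problem for agents in output feedback form with arbitrary relative degrees and unknown control directions. Only relative outputs are measured, and the network may switch arbitrarily among directed graphs rooted at the leader.

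*Keywords:* Cooperative control, global robust stabilization, multi-agent systems, nonlinear systems, arbitrary switching.

## 1. Introduction

We study $N$ uncertain nonlinear agents

$$
\dot Z_i=F_i(Z_i,e_i,d(t)),\qquad \dot e_i=G_i(Z_i,e_i,d(t))+b_i\bar u_i,\qquad i=1,\dots,N, \tag{1}
$$

with $Z_i\in\mathbb R^{n_i}$ and $e_i,\bar u_i\in\mathbb R$. The disturbance $d$ is measurable and takes values in a known compact set $\mathbb D$. The functions $F_i,G_i$ are smooth and vanish at $(0,0,d)$. The constants $b_i$ satisfy $0<b_m\le|b_i|\le b_M$ with known $b_m,b_M$, and their signs are unknown.

Agent $i$ measures only the $i$th component of the virtual output

$$
y=H(t)e,\qquad H(t)\in\mathcal H, \tag{2}
$$

where $e=\mathrm{col}(e_1,\dots,e_N)$ and $\mathcal H$ is a compact set of M-matrices. (An M-matrix has nonpositive off-diagonal entries and all its eigenvalues in the open right half plane.) We seek laws of the form

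$$
\bar u_i=k_i(\tau_i(t),y_i), \tag{3}
$$

where $k_i$ is locally Lipschitz, periodic in its first argument, and zero at $y_i=0$. The absolutely continuous function $\tau_i$ is the clock of agent $i$, and its initial value is arbitrary. Let $x_c=\mathrm{col}(Z_1,\dots,Z_N,e)$.

**Problem 1.** Find a law (3), a number $\varepsilon>0$ and a class $\mathcal{KL}$ function $\beta$ such that every closed-loop solution satisfies

$$
\|x_c(t)\|\le\beta(\|x_c(t_0)\|,t-t_0),\qquad t\ge t_0, \tag{4}
$$

for all measurable $H(t)\in\mathcal H$ and $d(t)\in\mathbb D$, all admissible $b_i$, and all clocks with $|\dot\tau_i-1|\le\varepsilon$.

Liu and Huang posed this problem for finite $\mathcal H$, slow switching and smooth time-invariant laws. In [10] they solved it for symmetric matrices under a growth condition on $G_i$, and in [11] they removed both restrictions. Their design uses the signs of the $b_i$. It also needs an average dwell time larger than $\ln\mu_0/\lambda_0$, where $\lambda_0$ is the decay rate of the Lyapunov functions of the modes and $\mu_0$ is a global bound on their ratios. Since the designer does not choose when a network switches, the main remaining question is whether the dwell time is needed at all.

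There is good reason to expect that it is. An average of M-matrices can be singular or have negative eigenvalues, and fast switching imitates the average. Indeed, we exhibit two linear agents and two M-matrices for which every time-invariant memoryless law fails, and so does every $C^1$ periodic controller, even a dynamic and centralized one (Proposition 3.1).

Nevertheless, we prove that **Problem 1 is solvable for every compact set of M-matrices, under the assumption on the agents made in [11]** (Theorem 3.1). We also give a law that does not depend on $N$, $\mathcal H$, $b_m$ or $b_M$, at the price of periodicity and of the uniform estimate (Theorem 3.2). Section 4 applies the method to output regulation with arbitrary relative degrees (Theorem 4.1).

The proof uses no Lyapunov function for the network. It follows the positive and negative parts of $e$ separately. Suppose that the agents react much more strongly to positive than to negative measurements of size about $R_+$. Then, whichever M-matrix is active, the sum of the positive errors cannot cross $R_+$. The negative errors require the opposite asymmetry, and the two requirements are compatible when they are imposed at different amplitudes. Our law repeats such pairs of barriers at all scales and moves them steadily toward zero.

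Several ingredients have precedents. Periodic functions of an error plus a ramp are used against unknown control directions in sliding mode control [2], [16], and a logarithmic phase is used in extremum seeking [3], [20]. Our treatment of the zero dynamics is a small-gain argument in the spirit of [7]. The pair of one-sided barriers, which is what removes the dwell time, appears to be new.

**Notation.** $\|\cdot\|$ is the 1-norm and $\mathbf 1=\mathrm{col}(1,\dots,1)$. For a vector $x$, we set $x^\pm=\max\{\pm x,0\}$ componentwise. The symbol $\varsigma$ denotes a sign, identified with $\pm1$. Differential equations and inequalities hold almost everywhere.

## 2. Preliminaries

This section establishes three lemmas. By compactness there is $h\ge1$ such that every $H=[h_{ij}]\in\mathcal H$ satisfies

$$
|h_{ij}|\le h,\qquad \mathbf 1^TH^{-1}\mathbf 1\le h. \tag{5}
$$

The design depends on $\mathcal H$ only through $N$ and $h$. We use the fact that the inverse of an M-matrix is entrywise nonnegative [4, Theorem 2.5.3].

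**Lemma 2.1.** *Let $H\in\mathcal H$ and $x^+\ne0$. Then $(Hx)_i\ge-h\|x^+\|$ for every $i$ with $x_i>0$, and $(Hx)_i\ge\|x^+\|/h$ for at least one such $i$.*

*Proof:* If $x_i>0$, then

$$
(Hx)_i=(Hx^+)_i-\sum_{j\ne i}h_{ij}x_j^-\ge(Hx^+)_i\ge-h\|x^+\|.
$$

Let $m=\max_i(Hx^+)_i$. Since $H^{-1}\ge0$, we have $x^+\le mH^{-1}\mathbf 1$. Summing the components gives $m\ge\|x^+\|/h>0$. If $x_i\le0$, then $(Hx^+)_i\le0$, so the maximum is attained at an index with $x_i>0$. $\Box$

Neither bound involves $x^-$. This allows the two barriers to have very different sizes. For $R_+,R_->0$, write $\underline R=\min\{R_+,R_-\}$ and $\overline R=\max\{R_+,R_-\}$.

We call $(R_+,R_-)$ a *trap of strength $\gamma>0$* for functions $\kappa_1,\dots,\kappa_N:\mathbb R\to\mathbb R$ if, for each sign $\varsigma$, there is $K_\varsigma\ge2\gamma R_\varsigma$ such that, for all $i$,

$$
\begin{aligned}
\varsigma b_i\kappa_i(\varsigma s)&\le K_\varsigma/(2N) &&\text{for } -2hR_\varsigma\le s\le3h\overline R,\\
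\varsigma b_i\kappa_i(\varsigma s)&\le-K_\varsigma &&\text{for } R_\varsigma/(4h)\le s\le3h\overline R .
\end{aligned} \tag{6}
$$

Consider an absolutely continuous function $x:[t_0,t_1]\to\mathbb R^N$ satisfying

$$
\dot x_i=g_i(t)+b_i\kappa_i(t,y_i),\qquad y=H(t)x+\delta(t),\qquad H(t)\in\mathcal H. \tag{7}
$$

**Lemma 2.2.** *Let $R_\pm(t)>0$ be $C^1$ with $\dot R_\pm\ge-R_\pm$. Suppose that, for almost every $t$, the pair $(R_+(t),R_-(t))$ is a trap of strength $\gamma(t)$ for the functions $\kappa_i(t,\cdot)$, and*

$$
\max_i|\delta_i|\le\underline R/(4h),\qquad \|g\|\le(\gamma-1)\underline R. \tag{8}
$$

*If the two inequalities $\|x^\pm\|<R_\pm$ hold at $t_0$, then they hold on $[t_0,t_1]$.*

*Proof:* Suppose not, and let $t'$ be the first time at which one of them fails. The hypotheses are symmetric in the two signs, so we may assume $\|x^+(t')\|=R_+(t')$. On some interval $[t'',t']$ with $t''<t'$ we have $R_+/2\le\|x^+\|\le R_+$ and $\|x^-\|\le R_-$.

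On this interval $|y_i|\le h\|x\|+|\delta_i|\le3h\overline R$. By Lemma 2.1 and (8), every $i$ with $x_i>0$ has $y_i\ge-2hR_+$, and one such $i$ has $y_i\ge R_+/(4h)$. Hence (6) gives

$$
\sum_{i:\,x_i>0}b_i\kappa_i(t,y_i)\le-K_++(N-1)\frac{K_+}{2N}\le-\gamma R_+ .
$$

Almost everywhere, $\frac{d}{dt}\|x^+\|=\sum_{i:\,x_i>0}\dot x_i$. Since (8) implies $\gamma\ge1$, we obtain

$$
\frac{d}{dt}\big(\|x^+\|-R_+\big)\le\|g\|-(\gamma-1)R_+\le0 .
$$

But $\|x^+\|-R_+$ is negative at $t''$ and zero at $t'$, a contradiction. $\Box$

We now construct a law that has moving traps at every scale. Put

$$
A=\frac{4hNb_M}{b_m},\qquad \ell=1+2\ln A,\qquad W=2\ell\,16^N,\qquad C=2\exp(W),\qquad T=\ln(2C). \tag{9}
$$

Fix a smooth function $\omega:\mathbb R\to[-1,1]$ of period 1 that equals $1$ on $[0,\frac13]$ and $-1$ on $[\frac12,\frac56]$. For $j\ge1$ let $L_j=6\ell\,4^{j-1}$ and $\omega_j(s)=\omega(s/L_j)$.

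Given a smooth, positive, nondecreasing function $\rho$ on $[0,\infty)$, let $\Gamma(s)=\rho(|s|)s$. Define $k_i(\tau,0)=0$ and, for $s\neq0$,

$$
k_i(\tau,s)=-\,\omega_{N+i}(\theta)\;\Gamma\!\left(A^{\,\omega_i(\theta)\,\mathrm{sgn}\,s}\,s\right),\qquad \theta=\tau+\ln|s|. \tag{10}
$$

The factor $\omega_{N+i}$ tries both control directions, and $\omega_i$ selects which sign of the measurement is amplified. The function $k_i$ has period $L_{2N}$ in $\tau$. It is continuous, and since $\Gamma(s)=O(|s|)$ its partial derivatives on $s\ne0$ stay bounded as $s\to0$. It is therefore locally Lipschitz.

**Lemma 2.3.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and choose $\rho$ such that*

$$
\tfrac12b_m\rho(s)\ge1+2C\,\Phi(2Cs),\qquad s\ge0. \tag{11}
$$

*Let $x$ satisfy (7) on $[t_0,t_1]$, where $t_1\le t_0+T$, $\kappa_i(t,\cdot)=k_i(\tau_i(t),\cdot)$ and $|\dot\tau_i-1|\le1/T$. Suppose that, for some $a>0$,*

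$$
\|x(t_0)\|\le a,\qquad \|g(t)\|\le\Phi(a)a,\qquad \max_i|\delta_i(t)|\le\frac{a}{4h}\exp(t_0-t).
$$

*Then $\|x(t)\|\le Ca\exp(t_0-t)$ on $[t_0,t_1]$.*

*Proof:* *Step 1: choice of the radii.* Every closed interval of length $L_{j+1}/3=L_j+L_j/3$ contains a closed interval of length $L_j/3$ on which a given translate of $\omega_j$ equals a prescribed value $\pm1$.

Start from $[\ln a,\ln a+W]$, whose length is $L_{2N+1}/3$, and apply this fact for $j=2N,\dots,N+1$. We obtain a subinterval $J$ of length $L_{N+1}/3$ on which $\omega_{N+i}(\tau_i(t_0)+\cdot)=\mathrm{sgn}\,b_i$ for all $i$.

Continue for $j=N,\dots,1$, once with the value $+1$ and once with the value $-1$. We obtain intervals $J_\pm\subset J$ of length $L_1/3=2\ell$ on which $\omega_i(\tau_i(t_0)+\cdot)=\pm1$ for all $i$. Let $m_\pm$ be their midpoints and set $R_\pm(t)=\exp(m_\pm+t_0-t)$. Then

$$
a\exp(t_0-t)<R_\pm(t)\le\tfrac12Ca\exp(t_0-t). \tag{12}
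$$

On $[t_0,t_1]$ we have $|\tau_i(t)-\tau_i(t_0)-(t-t_0)|\le1$. Since $\ell=1+2\ln A$, the phase $\theta=\tau_i(t)+\ln|s|$ satisfies

$$
\begin{aligned}
\omega_i(\theta)&=\pm1 &&\text{if } R_\pm/A^2\le|s|\le A^2R_\pm,\\
\omega_{N+i}(\theta)&=\mathrm{sgn}\,b_i &&\text{if } \underline R/A^2\le|s|\le A^2\overline R .
\end{aligned} \tag{13}
$$

The second line holds because $J$ contains the convex hull of $J_+\cup J_-$.

*Step 2: the radii form a trap.* We verify (6) with $K_\varsigma=b_m\Gamma(R_\varsigma)$. Since $-k_i(\tau,-s)$ is given by (10) with $-\omega_i$ in place of $\omega_i$, it suffices to treat $\varsigma=+$. Note that $A\ge4h$.

1. Let $-2hR_+\le s\le R_+/A^2$. If $|s|\le R_+/A^2$, the argument of $\Gamma$ in (10) has modulus at most $R_+/A$. Otherwise $s<0$ and $\omega_i(\theta)=1$ by (13), so the argument has modulus $|s|/A\le2hR_+/A$. As $\rho$ is nondecreasing, in both cases
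$$
|b_ik_i|\le b_M\Gamma\!\left(\frac{2hR_+}{A}\right)\le\frac{2hb_M}{A}\Gamma(R_+)=\frac{K_+}{2N}.
$$

2. Let $R_+/A^2\le s\le3h\overline R$. By (13), $b_ik_i=-|b_i|\,\Gamma(A^{\omega_i(\theta)}s)\le0$.

3. Let $R_+/(4h)\le s\le3h\overline R$, which is a subcase of case 2. If $s\le A^2R_+$, then $A^{\omega_i(\theta)}s=As\ge R_+$. If $s>A^2R_+$, then $A^{\omega_i(\theta)}s\ge s/A\ge R_+$. In both cases $b_ik_i\le-K_+$.

Thus $(R_+,R_-)$ is a trap of strength $\gamma=\frac12b_m\rho(\underline R)$.

*Step 3: conclusion.* By (12), $\underline R\ge a\exp(-T)=a/(2C)$. Hence (11) gives

$$
(\gamma-1)\underline R\ge2C\underline R\,\Phi(2C\underline R)\ge a\Phi(a)\ge\|g\|.
$$

The remaining hypotheses of Lemma 2.2 follow from (12). Therefore $\|x\|<R_++R_-\le Ca\exp(t_0-t)$. $\Box$

**Remark 2.1.** The constants $C$ and $T$ do not depend on $\rho$. We can therefore bound the overshoot first and choose the gain afterwards. This is why no growth condition will be needed.

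## 3. Main Result

In this section we apply Lemma 2.3 on consecutive intervals of length $T$. The only hypothesis is Assumption 1 of [11].

**Assumption 1.** For each $i$ there is a $C^1$ function $V_i$ such that, for all $Z_i$, $e_i$ and $d\in\mathbb D$,

$$
\underline\alpha_i(\|Z_i\|)\le V_i(Z_i)\le\overline\alpha_i(\|Z_i\|),\qquad \frac{\partial V_i}{\partial Z_i}F_i(Z_i,e_i,d)\le-\lambda V_i(Z_i)+\pi_i(e_i).
$$

Here $\lambda>0$, $\pi_i$ is smooth and positive definite, and $\underline\alpha_i,\overline\alpha_i$ are of class $\mathcal K_\infty$ with $\limsup_{s\to0^+}s^2/\underline\alpha_i(s)<\infty$.

**Remark 3.1.** We may take $\lambda\le1$. Near zero, $\pi_i(s)=O(s^2)$ and $\underline\alpha_i^{-1}(s^2)=O(s)$. Also, $G_i$ is smooth and vanishes at $(0,0,d)$. Hence there is a continuous nondecreasing function $\varphi\ge1$, constant on $[0,1]$, such that for all $i$, all $R\ge0$ and all $d\in\mathbb D$,

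$$
\begin{aligned}
|e_i|\le R\ &\Longrightarrow\ \pi_i(e_i)\le\varphi(R)R^2,\\
|e_i|\le R,\ \ V_i(Z_i)\le R^2\ &\Longrightarrow\ |G_i(Z_i,e_i,d)|\le\varphi(R)R .
\end{aligned} \tag{14}
$$

The function $\varphi$ may grow arbitrarily fast.

Define

$$
\Theta(a)=\frac2\lambda\,\varphi(2Ca)\,(2Ca)^2,\qquad \Phi(a)=N\varphi\big(\sqrt{\Theta(a)}\big)\frac{\sqrt{\Theta(a)}}{a}. \tag{15}
$$

The function $\Theta$ is of class $\mathcal K_\infty$, is a multiple of $a^2$ near zero, and satisfies $\sqrt{\Theta(a)}\ge2Ca$. The function $\Phi$ is nondecreasing and constant near zero, and we extend it continuously to $a=0$.

**Theorem 3.1.** *Let Assumption 1 hold, and let $\mathcal H$ be any compact set of M-matrices. Choose $\rho$ to satisfy (11) with $\Phi$ given by (15). Then the law (3), (10) solves Problem 1 with $\varepsilon=1/T$, and every closed-loop solution tends to zero exponentially.*

*Moreover, there is a class $\mathcal K_\infty$ function $\gamma_0$ such that, if (2) is replaced by $y=H(t)e+\delta(t)$ with $\delta$ measurable and $|\delta_i(t)|\le\bar\delta$, then*

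$$
\|x_c(t)\|\le\beta(\|x_c(t_0)\|,t-t_0)+\gamma_0(\bar\delta),\qquad t\ge t_0. \tag{16}
$$

*Proof:* The closed-loop vector field is measurable in $t$ and locally Lipschitz in $x_c$, uniformly in $t$. Solutions are therefore unique and exist as long as they stay bounded. Let

$$
\Omega=\max\big\{\|e\|,\ \Theta^{-1}(V_1(Z_1)),\dots,\Theta^{-1}(V_N(Z_N))\big\}.
$$

This function is bounded above and below by class $\mathcal K_\infty$ functions of $\|x_c\|$, and $\|x_c\|=O(\Omega)$ near zero.

*Step 1: one interval.* Let $a>0$ satisfy $a\ge\Omega(t_0)$ and $a\ge8hC\bar\delta$. Consider any interval $[t_0,t_1]$, with $t_1\le t_0+T$, on which the solution exists and $\|e\|\le2Ca$. On it, (14) gives $\dot V_i\le-\lambda(V_i-\Theta(a)/2)$, so

$$
V_i(Z_i(t))\le\frac{1+\exp(-\lambda(t-t_0))}{2}\,\Theta(a)\le\Theta(a). \tag{17}
$$

Applying (14) with $R=\sqrt{\Theta(a)}$ yields

$$
\sum_{i=1}^N|G_i(Z_i,e_i,d)|\le\Phi(a)a. \tag{18}
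$$

Also $\bar\delta\le a/(8hC)\le a\exp(t_0-t)/(4h)$. Lemma 2.3 with $x=e$ now gives $\|e(t)\|\le Ca\exp(t_0-t)$.

Consequently $\|e\|$ cannot reach $2Ca$. The solution therefore exists on $[t_0,t_0+T]$, and these estimates hold throughout. With $\mu=(1+\exp(-\lambda T))/2<1$, they imply

$$
\Omega(t)\le Ca\ \text{ on }[t_0,t_0+T],\qquad \Omega(t_0+T)\le\alpha(a):=\max\big\{a/2,\ \Theta^{-1}(\mu\Theta(a))\big\}. \tag{19}
$$

*Step 2: iteration.* The function $\alpha$ is of class $\mathcal K_\infty$ and satisfies $\alpha(a)<a$ for $a>0$. Hence its iterates $\alpha^n(a)$ decrease to zero. Lemma 2.3 holds for arbitrary initial clock values, so Step 1 applies from each time $t_0+nT$. By induction,

$$
\Omega(t)\le C\max\big\{\alpha^n(\Omega(t_0)),\ 8hC\bar\delta\big\},\qquad n=\lfloor(t-t_0)/T\rfloor. \tag{20}
$$

(If $\Omega(t_0)=\bar\delta=0$, the solution is zero by uniqueness.) The right side does not depend on $H(\cdot)$, $d(\cdot)$, the $b_i$ or the clocks. This proves (16), and hence (4).

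Near zero, $\alpha(a)=\max\{1/2,\sqrt\mu\}\,a$. The convergence is therefore exponential when $\bar\delta=0$. $\Box$

**Remark 3.2.** Theorem 3.1 is a solvability result, and its constants are very conservative. The overshoot bound $C$ is doubly exponential in $N$, and the tolerated clock rate error $1/T$ is exponentially small. This comes from the unknown signs and clock offsets. If the signs are known and the clock is common, every agent can use $\mathrm{sgn}\,b_i$ and $\omega_1$ in place of $\omega_{N+i}$ and $\omega_i$. Step 1 of Lemma 2.3 then works with $W=8\ell$, and $C$ becomes polynomial in $N$, $h$ and $b_M/b_m$.

The law (10), like that of [11], uses global information about the network. This can be avoided by letting the spacing of the barriers grow.

Let $\varphi_0\ge1$ be continuous and nondecreasing. Let $\mathrm{st}:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $j\ge1$ put

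$$
B_j=j\,(j+2)!\,\varphi_0((j+2)!),\qquad E_j=j\Big(j!\,B_j\varphi_0(B_j)+\sum_{l<j}E_l\Big),
$$

and consider the law

$$
\bar u_i=-\frac1{\tau_i}\sum_{j\ge1}(-1)^{j+\lfloor j/2^i\rfloor}\,E_j\;\mathrm{st}\!\left(\frac{(-1)^j\tau_iy_i}{j!}\right). \tag{21}
$$

The sum is locally finite. The law depends only on $\varphi_0$ and the label $i$.

**Theorem 3.2.** *Let Assumption 1 hold. Suppose that, for some unknown $c\ge1$, the function $\varphi$ in (14) satisfies $\varphi\le c\varphi_0$, and the clocks satisfy $(1+t)/c\le\tau_i(t)\le c(1+t)$. Then, for every $N$, all nonzero $b_i$, every compact set $\mathcal H$ of M-matrices and every measurable $H(t)\in\mathcal H$, each solution of (1), (2), (21) exists on $[0,\infty)$ and satisfies $\|x_c(t)\|+\|\bar u(t)\|=O(1/(1+t))$.*

*Proof:* Fix the system and the initial state, and let $b_m,b_M$ be the smallest and largest $|b_i|$. By prescribing binary digits, we find arbitrarily large even integers $n$ such that

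$$
(-1)^{\lfloor n/2^i\rfloor}=(-1)^{\lfloor(n+1)/2^i\rfloor}=\mathrm{sgn}\,b_i,\qquad i=1,\dots,N.
$$

Take such an $n$ with $n\ge24h^2c^2$ and $n\ge4Nc^2b_M/b_m$. Put $n_+=n$, $n_-=n+1$, and

$$
R_\varsigma(t)=\frac{4hc\,n_\varsigma!}{1+t},\qquad K_\varsigma(t)=\frac{b_mE_{n_\varsigma}}{2c(1+t)} .
$$

To verify (6), let $y_i=\varsigma s$ with $-2hR_\varsigma\le s\le3h\overline R$, and examine the terms of $\varsigma b_i\bar u_i$.

1. The terms with $j>n_\varsigma$ vanish. For $j\ge n+2$ we have $\tau_i|s|\le12h^2c^2(n+1)!\le j!/2$. For $\varsigma=+$ and $j=n+1$, the argument of $\mathrm{st}$ is $-\tau_is/j!\le8h^2c^2/(n+1)\le1/2$.

2. The term with $j=n_\varsigma$ equals $-|b_i|E_j\,\mathrm{st}(\tau_is/j!)/\tau_i\le0$. If $s\ge R_\varsigma/(4h)$, then $\tau_is\ge j!$, and this term is at most $-2K_\varsigma$.

3. The terms with $j<n_\varsigma$ add up to at most $b_McE_{n_\varsigma}/(n(1+t))\le K_\varsigma/(2N)$.

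Hence $(R_+,R_-)$ is a trap of strength $\gamma=b_m\,nB_n\varphi_0(B_n)/(16hc^2)$.

For large $n$ we have $\|e^\pm(0)\|<R_\pm(0)$. Consider any interval $[0,t_1]$ on which $\|e^\pm\|\le R_\pm$. There $|e_i|\le(n+2)!/(1+t)$, so

$$
\dot V_i\le-\lambda V_i+\frac{c\,\varphi_0((n+2)!)\,((n+2)!)^2}{(1+t)^2}.
$$

Both $\exp(-\lambda t)$ and $\int_0^t\exp(-\lambda(t-s))(1+s)^{-2}ds$ are $O((1+t)^{-2})$. Thus $V_i\le B_n^2/(1+t)^2$ once $n$ exceeds a threshold independent of $t_1$. By (14), after enlarging this threshold,

$$
\sum_i|G_i|\le\frac{Nc\,\varphi_0(B_n)B_n}{1+t}\le(\gamma-1)\underline R .
$$

Lemma 2.2 shows that $\|e^\pm\|<R_\pm$ on $[0,t_1]$. By continuity these bounds never fail, so the solution is global and $\|x_c(t)\|=O(1/(1+t))$. Only the terms with $j\le n+1$ in (21) are ever active, which gives the same bound for $\bar u$. $\Box$

**Remark 3.3.** With $\varphi_0(s)=\exp(s)$, a single law serves all agents satisfying Assumption 1 for which $G_i$ and $\pi_i$ are polynomially bounded and $V_i$ has a quadratic lower bound. Neither the degrees nor the coefficients need to be known. Theorem 3.2 asserts convergence only. It does not assert (4) or robustness to measurement noise.

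**Example 1.** The Lorenz agents in [11] satisfy Assumption 1, so Theorem 3.1 stabilizes them without the average dwell time condition $\tau_d>2.72$ used there. The obstacles to such a result already appear for the linear agents

$$
\dot e_i=d(t)e_i+\bar u_i,\quad i=1,2,\quad \mathbb D=[0,1],\qquad H_1=\begin{bmatrix}1&-2\\0&1\end{bmatrix},\quad H_2=\begin{bmatrix}1&0\\-2&1\end{bmatrix}. \tag{22}
$$

Theorem 3.1 applies to (22). The next result explains why its law is time-varying and not differentiable at zero.

**Proposition 3.1.** *Consider (22) with all piecewise constant signals $H(t)\in\{H_1,H_2\}$.*

*(i) No locally Lipschitz law $\bar u_i=k_i(y_i)$ with $k_i(0)=0$ achieves (4).*

*(ii) No finite-dimensional controller $\dot\xi=\hat f(t,\xi,y)$, $\bar u=\hat k(t,\xi,y)$, with $\hat f,\hat k$ of class $C^1$, periodic in $t$ with a common period, and zero at $(\xi,y)=0$, makes the origin stable uniformly over these signals.*

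*Proof:* We use the standard averaging property [8]: for locally Lipschitz vector fields $f_1,f_2$, each solution of a convex combination of $f_1$ and $f_2$ is, on compact time intervals, a uniform limit of rapidly switched solutions with the same initial state.

Part (i): Take $d=0$ and suppose that (4) holds. With $H_1$ held fixed, $\dot e_2=k_2(e_2)$, so $sk_2(s)<0$ for $s\ne0$. Likewise $sk_1(s)<0$ for $s\neq0$. The two closed-loop vector fields are

$$
f_1(e)=\mathrm{col}\big(k_1(e_1-2e_2),\,k_2(e_2)\big),\qquad f_2(e)=\mathrm{col}\big(k_1(e_1),\,k_2(e_2-2e_1)\big).
$$

They are parallel at the zeros of

$$
\Delta(e_1,e_2)=k_1(e_1)k_2(e_2)-k_1(e_1-2e_2)k_2(e_2-2e_1).
$$

Since $\Delta(1,1)=-\Delta(-1,-1)$, there is a sign $\varsigma$ with $\Delta(\varsigma,\varsigma)\le0$. On the other hand, $\Delta(2\varsigma,\varsigma)=k_1(2\varsigma)k_2(\varsigma)>0$. Thus $\Delta$ vanishes at some $e^*=\varsigma\,\mathrm{col}(s,1)$ with $1\le s<2$.

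At $e^*$ the first components of $f_1$ and $f_2$ are nonzero and have opposite signs. So $e^*\neq0$ is an equilibrium of a convex combination of $f_1$ and $f_2$. Switched solutions then stay near $e^*$ for arbitrarily long times, contradicting (4).

Part (ii): Take $d=1$ and average the two closed-loop vector fields with equal weights. The linearization of the average at the origin is that of the loop closed with $(H_1+H_2)/2$, and this matrix annihilates $\mathbf 1$. The linearization therefore has the solution $e=\exp(t)\mathbf 1$, $\xi=0$, and hence a Floquet multiplier larger than one. By Lyapunov's indirect method the averaged system is unstable. The averaging property then excludes stability that is uniform in the switching signal. $\Box$

**Remark 3.4.** Theorem 3.1 cannot be extended to singular limits of M-matrices. Suppose that $He^0=0$ with $e^0\ne0$, that $H$ is held fixed, and that $\dot e=e+\bar u$. Then no controller can distinguish a solution $e(t)$ from $e(t)+\exp(t)e^0$.

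## 4. An Application

Cooperative global output regulation of nonlinear agents has been studied on fixed graphs in [1], [19], and recently with transient constraints in [17]. Switching graphs are treated in [10], [11], and for agents in output feedback form in [12]. Jointly connected networks can be handled when the agents exchange the states of distributed observers [6], also with unknown control directions [9]. Other results on switching networks concern integrators with unknown control directions [21], nonexpansive or globally Lipschitz agents [22], or performance functions that are reconfigured after each switch [14]. To our knowledge, no earlier result gives global exact regulation from relative outputs alone under arbitrary directed switching and without growth conditions, even for unity relative degree and known signs.

Consider agents in output feedback form with relative degrees $r_i\ge1$:

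$$
\begin{aligned}
\dot z_i&=f_i(z_i,x_{i1},v,w),\\
\dot x_{ij}&=x_{i,j+1}+g_{ij}(z_i,x_{i1},v,w),\qquad j=1,\dots,r_i,\\
x_{i,r_i+1}&=b_i(w)u_i,\qquad e_i=x_{i1}-q(v,w).
\end{aligned} \tag{23}
$$

All functions are smooth. The leader is $\dot v=Sv$, with output $x_{01}=q(v,w)$. The signal $v(t)$ and the constant parameter $w$ lie in known compact sets $\mathbb V$ and $\mathbb W$. The set $\mathbb W$ need not be connected, so the signs of the $b_i(w)$ may be unknown. We write $d=(v,w)$ and $\mathbb D=\mathbb V\times\mathbb W$.

Agent $i$ measures only

$$
y_i=\sum_{j=0}^Na_{ij}(t)(x_{i1}-x_{j1}), \tag{24}
$$

where $a_{ii}=0$, and $a_{ij}(t)>0$ means that the graph has an edge from $j$ to $i$ at time $t$. Thus $y=H(t)e$ with $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\ne i$.

**Problem 2.** Find $\varepsilon>0$ and, for each agent, a finite-dimensional controller driven only by $y_i$ and $\tau_i$, with the following property. For all initial states, all $v(t)\in\mathbb V$ and $w\in\mathbb W$, all admissible weights $a_{ij}(t)$ and all clocks with $|\dot\tau_i-1|\le\varepsilon$, the closed-loop solution is bounded on $[0,\infty)$ and $e(t)\to0$.

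**Assumption 2.** The matrix $S$ is diagonalizable with purely imaginary spectrum, and $b_i(w)\ne0$ on $\mathbb W$.

**Assumption 3.** There are smooth functions $\mathbf z_i(v,w)$ with $\frac{\partial\mathbf z_i}{\partial v}Sv=f_i(\mathbf z_i,q,v,w)$. With

$$
\mathbf x_{i1}=q,\qquad \mathbf x_{i,j+1}=\frac{\partial\mathbf x_{ij}}{\partial v}Sv-g_{ij}(\mathbf z_i,q,v,w),
$$

the function $\mathbf u_i=\mathbf x_{i,r_i+1}/b_i$ is a polynomial in $v$ whose degree is bounded independently of $w$.

**Assumption 4.** The systems $\dot{\bar z}_i=f_i(\bar z_i+\mathbf z_i,e_i+q,v,w)-f_i(\mathbf z_i,q,v,w)$ satisfy Assumption 1.

**Assumption 5.** The weights are measurable and take values in $\{0\}\cup[a_m,a_M]$, where $0<a_m\le a_M$ are known. At each time, there is a directed path from node $0$ to every follower.

For $r_i=1$ these assumptions follow from those of [11, Theorem 4.1]. Every matrix allowed by Assumption 5 is an M-matrix [5, Lemma 4]. There are finitely many graphs, each with a compact set of weights, so these matrices form a compact set $\mathcal H$.

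We first reduce (23) to the form (1), combining the canonical internal model [15] with a filtered transformation as in [13].

By Assumptions 2 and 3 there is a monic real polynomial $P_i$ with simple imaginary roots such that $P_i(\frac{d}{dt})\mathbf u_i(v(t),w)=0$ for all $v(0)$ and $w\in\mathbb W$. Choose a controllable single-input pair $(M_i,Q_i)$ of dimension $\deg P_i$ with $M_i$ Hurwitz. Choose a row vector $\Psi_i$ such that $M_i+Q_i\Psi_i$ has characteristic polynomial $P_i$. For a new input $\bar u_i$ of class $C^{r_i-1}$, let

$$
\dot\eta_i=M_i\eta_i+Q_i\vartheta_i,\qquad \vartheta_i=\Psi_i\eta_i+\bar u_i,\qquad u_i=\Big(\frac{d}{dt}+1\Big)^{r_i-1}\vartheta_i . \tag{25}
$$

**Lemma 4.1.** *Under Assumptions 2–4, there are variables $Z_i$ in which (23), (25) takes the form (1) and satisfies Assumption 1. If $Z_i$, $e_i$ and $\bar u_i,\dots,\bar u_i^{(r_i-1)}$ are bounded, then so are $z_i$, $x_{ij}$, $\eta_i$ and $u_i$.*

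*Proof:* We drop the index $i$. The operator $(\frac{d}{dt}+1)^{r-1}$ is a bijection on the kernel of $P(\frac{d}{dt})$. So this kernel contains a function $\vartheta^*$ that the operator maps to $\mathbf u(v(t),w)$.

The pair $(\Psi,M+Q\Psi)$ is observable, because an unobservable eigenvalue would be an imaginary eigenvalue of $M$. Hence $\vartheta^*=\Psi\eta^*$ for a bounded solution $\eta^*$ of $\dot\eta^*=(M+Q\Psi)\eta^*$.

Let $\tilde\vartheta=\vartheta-\vartheta^*$ and $\bar z=z-\mathbf z$, and put

$$
\bar g_j=g_j(\bar z+\mathbf z,e+q,v,w)-g_j(\mathbf z,q,v,w).
$$

With $c_l=\binom{r-1}{l}$, so that $c_r=0$, define for $j=1,\dots,r$

$$
\chi_j=x_{j+1}-\mathbf x_{j+1}-c_je-b\sum_{l=0}^{j-1}c_l\,\tilde\vartheta^{(j-1-l)},\qquad \tilde\eta=b(\eta-\eta^*)-Qe .
$$

By (25), $\chi_r=0$. Writing $\hat g=\chi_1+c_1e+\bar g_1$ and differentiating, we get

$$
\begin{aligned}
\dot e&=\hat g+b\tilde\vartheta=\hat g+\Psi(\tilde\eta+Qe)+b\bar u,\\
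\dot\chi_j&=\chi_{j+1}+c_{j+1}e+\bar g_{j+1}-c_j\hat g,\qquad j=1,\dots,r-1,\\
\dot{\tilde\eta}&=M\tilde\eta+MQe-Q\hat g .
\end{aligned}
$$

This is (1) with $Z=\mathrm{col}(\bar z,X)$ and $X=\mathrm{col}(\chi_1,\dots,\chi_{r-1},\tilde\eta)$. The boundedness claim follows by solving the definitions for $\eta$ and then for the $x_j$.

It remains to verify Assumption 1. We have $\dot X=\Lambda X+\tilde g(\bar z,e,d)$, where $\tilde g$ is smooth and vanishes at $(0,0,d)$. The constant matrix $\Lambda$ is block triangular with characteristic polynomial $(s+1)^{r-1}\det(sI-M)$, so it is Hurwitz.

Let $V,\lambda,\pi$ be given by Assumption 4, and let $U(X)$ be a quadratic Lyapunov function for $\Lambda$. Bounding $\tilde g$ as in (14), with $R=\max\{\sqrt V,|e|\}$, gives

$$
\dot U\le-\lambda'U+\gamma_1(V)V+\gamma_1(e^2)e^2
$$

for some $\lambda'>0$ and some smooth, positive, nondecreasing $\gamma_1$.

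We now change the supply pair as in [18] and [11, Lemma 2.1]. Let $\bar\rho=1+4\gamma_1/\lambda$ and $\bar V=\int_0^V\bar\rho(s)ds$, so that $V\le\bar V\le\bar\rho(V)V$. Separating the cases $\pi(e)\le\lambda V/2$ and $\pi(e)>\lambda V/2$ gives

$$
\dot{\bar V}\le-\tfrac\lambda2\bar\rho(V)V+\bar\rho\big(2\pi(e)/\lambda\big)\pi(e).
$$

Adding the two inequalities shows that $\bar V+U$ satisfies Assumption 1 with rate $\min\{\lambda/4,\lambda'\}$. $\Box$

We cannot set $\bar u_i=k_i(\tau_i,y_i)$ in (25), because $y_i$ is only measurable and cannot be differentiated. Instead we generate a sufficiently differentiable $\bar u_i$ whose *integral* stays close to that of $k_i(\tau_i,y_i)$.

For a scalar input $\nu$, consider the filter with state $(\xi_0,\dots,\xi_{r-1})$ given by

$$
\begin{gathered}
\dot\xi_0=\xi_1-\nu,\qquad \dot\xi_j=\xi_{j+1}\quad(1\le j\le r-1),\qquad \xi_r=-\psi_r(\zeta_{r-1}),\\
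\zeta_0=\xi_0,\qquad \zeta_j=\xi_j+\psi_j(\zeta_{j-1})\quad(1\le j\le r).
\end{gathered} \tag{26}
$$

Note that $\zeta_r=0$. The next lemma is a version of gain assignment [7].

**Lemma 4.2.** *For every continuous nondecreasing function $\sigma_0\ge0$ there are smooth odd functions $\psi_1,\psi_2,\dots$ with the following property, for every $r\geq1$. Let $p(t)=p_0\exp(t_0-t)$ with $p_0>0$. If $\max_j|\zeta_j(t_0)|\le p_0$, and $|\nu|\le\sigma_0(p)p$ on $[t_0,t_1]$, then $\max_j|\zeta_j|\le p$ on $[t_0,t_1]$.*

*Proof:* Given $\sigma_j$, choose a smooth, odd, increasing function $\psi_{j+1}$ with $\psi_{j+1}(s/2)\ge(2+\sigma_j(s))s$ for $s\ge0$. Then put

$$
m_j(s)=\max_{|s'|\le s}|\psi_{j+1}'(s')|,\qquad \sigma_{j+1}=m_j\,(1+m_j+\sigma_j).
$$

From (26), for $0\le j\le r-1$,

$$
\dot\zeta_j=\zeta_{j+1}-\psi_{j+1}(\zeta_j)+\nu_j,\qquad \nu_0=-\nu,\qquad \nu_{j+1}=\psi_{j+1}'(\zeta_j)\dot\zeta_j .
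$$

As long as all $|\zeta_l|\le p$, induction on $j$ gives $|\nu_j|\le\sigma_j(p)p$. If in addition $|\zeta_j|\ge p/2$, then

$$
\frac{d}{dt}\big(|\zeta_j|-p\big)\le p-\psi_{j+1}(p/2)+\sigma_j(p)p+p\le0 .
$$

Thus strict inequalities $|\zeta_j|<p$ at $t_0$ persist, as in the proof of Lemma 2.2. In the general case, replace $p_0$ by $p_0'>p_0$, which preserves the hypothesis on $\nu$, and let $p_0'$ decrease to $p_0$. $\Box$

We can now state the controller. Let $k_i$ be the law of Theorem 3.1 for the system obtained in Lemma 4.1. Put $D=4h^2Nb_M$, and take the $\psi_j$ from Lemma 4.2 with

$$
\sigma_0(p)=2AhCD\,\rho(2AhCDp).
$$

Agent $i$ runs (25) and its own copy of (26), with

$$
r=r_i,\qquad \nu=k_i(\tau_i,y_i),\qquad \bar u_i=\xi_{i1}. \tag{27}
$$

Since $\bar u_i^{(j)}=\xi_{i,j+1}$ for $j\le r_i-1$, the input $u_i$ is a fixed linear function of $\eta_i,\xi_{i1},\dots,\xi_{ir_i}$. No measured signal is differentiated.

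**Theorem 4.1.** *Under Assumptions 2–5, the controller (25)–(27) solves Problem 2 with $\varepsilon=1/T$, and $e(t)$ tends to zero exponentially. This holds for arbitrary relative degrees, for unknown signs of the $b_i(w)$, and with no restriction on the switching.*

*Proof:* By Lemma 4.1, the closed loop consists of (1) with $\bar u_i=\xi_{i1}$, together with the filters. Define $\hat e_i=e_i-b_i\xi_{i0}$. Then

$$
\dot{\hat e}_i=G_i(Z_i,e_i,d)+b_ik_i(\tau_i,y_i),\qquad y=H(t)\hat e+\delta,\qquad \delta=H(t)(e-\hat e).
$$

This has the form (7). Let

$$
\hat\Omega=\max\Big\{\|\hat e\|,\ \max_i\Theta^{-1}(V_i(Z_i)),\ D\max_{i,j}|\zeta_{ij}|\Big\}.
$$

Since $Nb_M/D=1/(4h^2)$, we have $\|e\|\le\frac54\hat\Omega$.

Suppose that $\hat\Omega(t_0)\le a$ with $a>0$, and put $p(t)=a\exp(t_0-t)/D$. Consider any interval $[t_0,t_1]$, with $t_1\le t_0+T$, on which the solution exists and

$$
\|e(t)\|\le2Ca\exp(t_0-t)=2CDp(t). \tag{28}
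$$

This inequality is strict at $t_0$. On $[t_0,t_1]$ we have $|y_i|\le2hCDp$, so

$$
|k_i(\tau_i,y_i)|\le\Gamma(A|y_i|)\le\sigma_0(p)p .
$$

Lemma 4.2 gives $|\zeta_{ij}|\le p$. Therefore

$$
\|e-\hat e\|\le Nb_Mp=\frac{a}{4h^2}\exp(t_0-t),\qquad |\delta_i|\le\frac{a}{4h}\exp(t_0-t).
$$

Since $\|e\|\le2Ca$, the estimates (17) and (18) hold as before. Lemma 2.3 with $x=\hat e$ gives $\|\hat e\|\le Ca\exp(t_0-t)$, and hence $\|e\|\le(C+\frac14)a\exp(t_0-t)$.

Thus (28) never becomes an equality. The solution exists on $[t_0,t_0+T]$, and all these estimates hold there. They show that $\hat\Omega$ satisfies (19).

Iterating as in (20), we find that $\hat\Omega$ is bounded and tends to zero exponentially. In particular, $Z_i$, $e_i$ and $\xi_{i0},\dots,\xi_{ir_i}$ are bounded, and $e\to0$ exponentially. The remaining signals are bounded by Lemma 4.1. $\Box$

**Remark 4.1.** With the measurement (24) alone, Assumption 5 cannot be weakened to joint connectivity. A follower $\dot x_{i1}=x_{i1}^3+u_i$ with no incoming edge on an initial time interval measures zero there, so its input does not depend on its own state. From a sufficiently large initial state it escapes to infinity before it is reconnected.

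## 5. Conclusion

The dwell time in the cooperative global robust stabilization problem of [11] is a limitation of the class of control laws. Under the same assumption on the agents, a memoryless periodic law stabilizes the network for arbitrary switching within any compact set of M-matrices, without knowledge of the control directions. Time-invariant memoryless laws and $C^1$ periodic controllers cannot do so in general. Combined with an internal model and an integral-matching filter, the law solves the cooperative global robust output regulation problem for minimum phase agents in output feedback form, of any relative degree, on arbitrarily switching leader-rooted digraphs. Our gains and overshoot bounds are large, and we have not determined how far they can be reduced.
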